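\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of DML Inference with Learned Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aradillas Fern\'andez et al.\ show that debiased machine learning (DML) on a possibly drifting representation is asymptotically linear and normal, with a consistent variance estimator.
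We prove their theorem in about a page, under slightly weaker conditions.
The proof bounds a single norm of the vector of score errors, and this norm controls the estimate and its standard error together.
Mean-square convergence of the fitted score is never used.
The same norm shortens their longest proof, which concerns star aggregation across folds.
There, Bernstein's inequality for pairs of candidates replaces chaining, peeling, and concentration of suprema.
\end{abstract}

\maketitle

\section{Introduction}

Take a hospital that wants to know whether early discharge leads to readmission.
The severity of each case is recorded in scans and physicians' notes, so the analyst encodes these as a vector and runs DML with that vector as the control.
The computation ends in a column of $n$ numbers, one fitted score for each patient.
The estimate is the mean of the column, and the standard error is its standard deviation divided by $\sqrt n$.
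To justify the interval, one must show that both summaries are close to those of the oracle column, which uses the true nuisance functions.

The main theorem of Aradillas Fern\'andez et al.~\cite[Theorem~1]{source} supplies this justification.
As is customary, its proof treats the two summaries in turn.
We treat them at once.
For $x\in\R^n$ with mean $\bar x$ and standard deviation $s(x):=\{n^{-1}\sum_i(x_i-\bar x)^2\}^{1/2}$, define
\begin{equation}
\tn{x}^2:=\frac1n\Bigl(\sum_{i=1}^nx_i\Bigr)^2+\frac1n\sum_{i=1}^nx_i^2 .
\label{eq:norm}
\end{equation}
This is a Euclidean norm, and since $s$ is a seminorm,
\begin{equation}
\sqrt n\,|\bar x-\bar y|\le\tn{x-y},
\qquad
|s(x)-s(y)|\le s(x-y)\le\tn{x-y}.
\label{eq:both}
\end{equation}
The fitted score differs from the oracle score by a centered term and a product of two errors.
In the norm~\eqref{eq:norm}, the first costs its $L^2$ norm and the second costs $\sqrt n$ times its $L^1$ norm.
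The latter is exactly what the product-rate condition of DML makes small.

We apply this observation to three questions from~\cite{source}.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{Why is the DML interval valid?}
Section~\ref{sec:fixed} obtains all three conclusions of the main theorem, drifting representations included. The same statement covers fine-tuned pipelines~\cite[Theorem~3]{source}.
\item \emph{Why are the sensitivity bounds valid?}
Their scores split in the same way, so Section~\ref{sec:bounds} obtains \cite[Theorem~5]{source} without a further estimate.
\item \emph{Why may aggregation weights be fitted across folds?}
A star aggregate is joined to the true nuisance by three short segments.
Section~\ref{sec:menus} uses the triangle inequality along them to obtain \cite[Theorems~6 and~7]{source}.
\end{enumerate}
Conditions and proofs are in the appendices.
No result of~\cite{source} is used in them.

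\subsection*{Related work}
The usual analysis of a cross-fitted estimator separates a bias term from an empirical-process term, and controls the latter by showing that the fitted score converges in $L^2(P)$~\cite{dml,kennedy}.
A second argument then turns that convergence into consistency of the variance estimator.
The proof in~\cite{source} has this form, as does the variance proof in the later paper~\cite{deeply}.
The formula for the approximation bias is due to~\cite{long}.

The closest arguments are those of Chernozhukov et al.~\cite{lr} and Chernozhukov, Newey, and Singh~\cite{cns}.
From them we take the split of the score error into linear terms and an interaction, and the idea that the product rate alone can control the interaction in the point estimate.
The variance theorem of~\cite{cns} is a separate result, which assumes bounded fitted weights and a fourth moment of the oracle score.
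Our addition is that the bound for the point estimate, once stated in the norm~\eqref{eq:norm}, is already a bound for the standard error.

Star aggregation and its oracle inequality are due to Audibert~\cite{audibert}, who calls the original proof intricate~\cite{habil}.
To our recollection that proof also uses concentration for pairs of candidates, and we claim neither this device nor the inequality as new.
Later treatments pass through a margin inequality and an offset empirical process~\cite{lrs,vij,krv}.
Our geometric step is related to the paths used by Vijaykumar~\cite{vij} and to the midpoints used in~\cite{krv}.
It keeps the lengths of the segments separate, so that no supremum over segments has to be bounded.
Applying Bernstein's inequality fold by fold is standard in the analysis of cross-validation~\cite{cv}, and fitting weights to pooled out-of-fold predictions is the short-stacking of~\cite{ahrens}.

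\subsection*{Notation}
The data $O_i=(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d.\ with law $P$, and $W:=(D,Z)$.
We write $\E_n$ for the sample average and $\norm{\cdot}_q$ for the $L^q(P)$ norm.
In $Pf$ and $\norm f_q$, fitted objects are held fixed.
Inside $\tn{\cdot}$ and $s(\cdot)$, a function stands for the vector of its sample values.
A sequence $f_n$ is uniformly integrable if $\sup_nP[|f_n|\ind\{|f_n|>T\}]\to0$ as $T\to\infty$.

\section{Setup and the score identity}
\label{sec:setup}

\subsection{Representations and targets}
Let $Y\in L^2(P)$, and let $\cH$ be a nonrandom closed linear subspace of $L^2(P_W)$.
For an embedding $X_\phi=x(Z,\phi)$, it consists of the square-integrable functions of $(D,X_\phi)$.
For a pipeline, it is the closed span of the functions that the pipeline can produce.
The space may change with $n$, as it does when $\phi=\phi_n$ drifts; we suppress that index.

Let $m(O,h)$ be linear in $h$, and assume throughout that
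\begin{equation}
\norm{m(O,h)}_2\le C_m\norm h_2\qquad\text{for all }h\in\cH,
\label{eq:msc}
\end{equation}
with $C_m$ independent of $n$.
Let $g$ be the projection of $Y$ onto $\cH$, and let $\alpha\in\cH$ be the Riesz representer of $h\mapsto Pm(O,h)$ on $\cH$.
The target is $\theta:=Pm(O,g)=P[g\alpha]$.
In~\cite{source}, the triple $(g,\alpha,\theta)$ is written $(g_\phi,\alpha_\phi,\theta_\phi)$ for an embedding and $(g_0,\alpha_0,\theta_0)$ for a pipeline.

A star marks the corresponding objects for the whole space $L^2(P_W)$, when the representer exists there.
Then $g$ and $\alpha$ are the projections of $g^\star$ and $\alpha^\star$ onto $\cH$.
Splitting the inner product $P[g^\star\alpha^\star]$ between $\cH$ and its orthogonal complement gives the identity of~\cite{long} and \cite[Proposition~1]{source},
\begin{equation}
\theta^\star-\theta=P[(g^\star-g)(\alpha^\star-\alpha)].
\label{eq:ovb}
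\end{equation}

\subsection{The score identity}
Define two linear maps,
\[
L_Yh:=(Y-g)h,\qquad L_mh:=m(O,h)-\alpha h .
\]
The definitions of $g$ and $\alpha$ say precisely that
\begin{equation}
PL_Yh=PL_mh=0\qquad\text{for all }h\in\cH .
\label{eq:centered}
\end{equation}
The score at a pair $(g',\alpha')$ is $\psi(g',\alpha'):=m(O,g')+\alpha'(Y-g')$.
The oracle score $\psi:=\psi(g,\alpha)$ has mean $\theta$, and we set $\sigma^2:=\Var\,\psi$.
Multiplying out gives, for $u,v\in\cH$,
\begin{equation}
\psi(g+u,\alpha+v)-\psi=(L_mu+L_Yv)-uv .
\label{eq:score}
\end{equation}

\section{Fixed and drifting embeddings}
\label{sec:fixed}

\subsection{The estimator and the main theorem}
Partition the indices, without reference to the data, into a fixed number of folds $I_1,\dots,I_K$.
Let $\hat g_k,\hat\alpha_k\in\cH$ be computed from the observations outside $I_k$, with errors $u_k:=\hat g_k-g$ and $v_k:=\hat\alpha_k-\alpha$.
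The vector $\hat\psi$ has entries $\psi(\hat g_k,\hat\alpha_k)(O_i)$ for $i\in I_k$.
The estimate $\hat\theta$ is its mean, and $\hat\sigma:=s(\hat\psi)$.

\begin{theorem}[Validity of cross-fitted inference]
\label{thm:main}
Under Assumption~\ref{ass:main} in Appendix~\ref{app:main},
\begin{equation}
\sqrt n(\hat\theta-\theta)=\sqrt n\,\E_n(\psi-\theta)+o_\Pp(1),
\qquad
\frac{\sqrt n(\hat\theta-\theta)}{\sigma}\Rightarrow N(0,1),
\qquad
\frac{\hat\sigma^2}{\sigma^2}\overset{p}{\to}1 .
\label{eq:main}
\end{equation}
\end{theorem}

Assumption~\ref{ass:main} follows from the hypotheses of \cite[Theorem~1]{source}, and also from those of \cite[Theorem~3]{source}; we check this directly after stating it.
The proof uses cross-fitting once, in the following lemma.

\begin{lemma}[Centered terms and small terms]
\label{lem:key}
Let $x_i=a_k(O_i)+b_k(O_i)$ for $i\in I_k$, where the functions $a_k$ and $b_k$ are determined by the observations outside $I_k$ and $Pa_k=0$. Then
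\[
\E\bigl[1\wedge\tn x\bigr]\le\sqrt2\,\sum_{k=1}^K\E\Bigl[1\wedge\bigl(\norm{a_k}_2+\sqrt n\,\norm{b_k}_1\bigr)\Bigr].
\]
In particular, $\tn x=o_\Pp(1)$ if $\norm{a_k}_2+\sqrt n\norm{b_k}_1=o_\Pp(1)$ for every $k$.
\end{lemma}

Applied to~\eqref{eq:score}, the lemma replaces three steps of the usual proof: the bias bound, the empirical-process bound, and the comparison of fitted and oracle squared scores.
What remains is one truncation for the linear terms and the classical limit theorems for the oracle score.

\begin{remark}[The fitted score need not converge]
\label{rem:moments}
If $\alpha$ and $\E[(Y-g)^2\mid W]$ are uniformly bounded, then $L_m$ and $L_Y$ are uniformly bounded operators from $\cH$ to $L^2(P)$.
The truncation is then unnecessary, and~\eqref{eq:main} holds with all fourth-moment conditions deleted from Assumption~\ref{ass:main}.
For example, let $\cH$ be fixed and take $u_k=v_k=n^{-1/2}h$ with $h\in\cH\setminus L^4(P)$.
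By~\eqref{eq:score}, the fitted score has infinite variance for every $n$, yet $\hat\sigma$ is consistent.
Thus the intermediate claim of the usual proof can be false in cases that this proof covers.
\end{remark}

\subsection{The full-information target}
Let $\psi^\star:=\psi(g^\star,\alpha^\star)$. The hypotheses below are among those of \cite[Theorem~2]{source}. The short deduction is the one given there, and we include it for completeness.

\begin{corollary}[Efficiency]
\label{cor:eff}
Let Assumption~\ref{ass:main} hold, and let~\eqref{eq:msc} hold on all of $L^2(P_W)$. Suppose that
\[
\sqrt n\,|\theta^\star-\theta|+\norm{g^\star-g}_2+\norm{(\alpha^\star-\alpha)(Y-g^\star)}_2+\norm{\alpha(g^\star-g)}_2\to0 .
\]
Then $\sqrt n(\hat\theta-\theta^\star)=\sqrt n\,\E_n(\psi^\star-\theta^\star)+o_\Pp(1)$ and $\hat\sigma^2\overset p\to\Var\,\psi^\star$.
\end{corollary}

\section{Sensitivity bounds}
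\label{sec:bounds}

When the bias~\eqref{eq:ovb} may matter, one reports $\theta^\pm:=\theta\pm c\,(V_YV_\alpha)^{1/2}$ for a chosen $c\ge0$, where $V_Y:=P(Y-g)^2$ and $V_\alpha:=P\alpha^2$~\cite{source,long}.
Put
\[
\zeta:=\bigl(\psi,\ (Y-g)^2,\ 2m(O,\alpha)-\alpha^2\bigr),
\qquad
F_\pm(z):=z_1\pm c\sqrt{z_2z_3},
\]
so that $\theta^\pm=F_\pm(P\zeta)$.
Let $\hat\zeta$ be the cross-fitted version of $\zeta$, and set $\hat\theta^\pm:=F_\pm(\E_n\hat\zeta)$.
For either sign, write $w:=\nabla F_\pm(P\zeta)$ and $\hat w:=\nabla F_\pm(\E_n\hat\zeta)$.

\begin{theorem}[Inference for the endpoints]
\label{thm:bounds}
Let $\cH$ be fixed, with $V_Y,V_\alpha>0$.
Suppose that Assumption~\ref{ass:main}(i)--(ii) holds and that $\norm{u_k}_2+\norm{v_k}_2=o_\Pp(n^{-1/4})$ for every $k$. Then
\[
\sqrt n(\hat\theta^\pm-\theta^\pm)=\sqrt n(\E_n-P)w^\top\zeta+o_\Pp(1)\Rightarrow N(0,\Var\,w^\top\zeta),
\]
and $s(\hat w^\top\hat\zeta)^2\overset p\to\Var\,w^\top\zeta$.
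\end{theorem}

\section{Aggregation across folds}
\label{sec:menus}

Suppose now that each nuisance has a menu of $M\ge2$ candidates, where $M$ may grow with $n$.
A candidate is a \emph{stack} $f=(f^1,\dots,f^K)$, whose component $f^k\in\cH$ is computed outside $I_k$ and evaluated on $I_k$.
Operations on stacks act componentwise, and we write
\[
\E_nf:=\frac1n\sum_k\sum_{i\in I_k}f^k(O_i),\quad
\bar Pf:=\sum_k\frac{|I_k|}{n}Pf^k,\quad
\norm f_{(n)}^2:=\E_nf^2,\quad
\norm f^2:=\bar Pf^2 .
\]
The loss is $\ell(f)=(Y-f)^2$ for the outcome and $\ell(f)=f^2-2m(O,f)$ for the representer.
Given a menu $f_1,\dots,f_M$, the \emph{pooled star estimator} first picks a candidate $f_a$ that minimizes $\E_n\ell$.
It then minimizes $\E_n\ell$ over all $f_a+t(f_b-f_a)$ with $1\le b\le M$ and $t\in[0,1]$.

Let $\hat g$ and $\hat\alpha$ be the two aggregates, and form $\hat\psi$, $\hat\theta$, and $\hat\sigma$ from them.
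Let $e_g$ be the smallest $\norm{\cdot}$-distance from an outcome candidate to $g$, and define $e_\alpha$ likewise.
The choice of $(a,b,t)$ uses every observation, so Lemma~\ref{lem:key} does not apply.
The norm~\eqref{eq:norm} still obeys a product bound.

\begin{theorem}[Pooled star aggregation]
\label{thm:star}
Let Assumption~\ref{ass:star} in Appendix~\ref{app:star} hold with constant $B$. For $\delta\in(0,1)$, put
\[
\kappa:=8B^3,\qquad
\epsilon:=\kappa\Bigl\{\frac{2K}{n}\log\frac{16K(M+1)^2}{\delta}\Bigr\}^{1/2}.
\]
With probability at least $1-\delta$, we have $\norm{\hat g-g}^2\le e_g^2+13\epsilon^2$, $\norm{\hat\alpha-\alpha}^2\le e_\alpha^2+13\epsilon^2$, and
\begin{equation}
\tn{\hat\psi-\psi}\le2\sqrt n\,(4e_g+25\epsilon)(4e_\alpha+25\epsilon).
\label{eq:star}
\end{equation}
Consequently, \eqref{eq:main} holds if $\inf_n\sigma>0$ and
\begin{equation}
\sqrt n\,\bigl(e_g+\sqrt{\log M/n}\bigr)\bigl(e_\alpha+\sqrt{\log M/n}\bigr)=o_\Pp(1).
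\label{eq:rate}
\end{equation}
\end{theorem}

This contains \cite[Theorem~6]{source}, whose proof uses the margin inequality of~\cite{vij}, two chaining arguments, Bousquet's inequality, and peeling.
That theorem also assumes balanced folds, which we do not need.
It lists two conditions on the nuisance rates, $\sqrt n\,r_gr_\alpha\to0$ and $\sqrt{\log M}\,(r_g+r_\alpha)\to0$.
The first implies~\eqref{eq:rate}.
It also implies the second, because both rates there are at least $\sqrt{\log M/n}$.

\begin{corollary}[Convex weights]
\label{cor:convex}
Let $\hat g$ and $\hat\alpha$ instead minimize $\E_n\ell$ over the convex hulls of the menus, and let $e_g$ and $e_\alpha$ be the distances from these hulls to $g$ and $\alpha$.
Suppose that Assumption~\ref{ass:star} holds, that $\inf_n\sigma>0$, and that~\eqref{eq:rate} holds with $M\log n$ in place of $\log M$.
Then~\eqref{eq:main} holds.
\end{corollary}

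\section{Conclusion}

The DML interval inherits the validity of the oracle interval once the two columns of scores are close in the norm~\eqref{eq:norm}.
With cross-fitting, this closeness follows from one conditional expectation.
With pooled star weights, it follows from a union bound over pairs of candidates.
We have not revisited the results of~\cite{source} on joint-loss tuning and double representation selection.

\appendix

\section{The main theorem: conditions and proof}
\label{app:main}

\subsection{Regularity conditions}

\begin{assumption}
\label{ass:main}
In addition to~\eqref{eq:msc}, the following hold for every $k$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{Moments.} The sequences $\alpha^4$, $(Y-g)^4$, and $(\psi-\theta)^2$ are uniformly integrable.
\item \emph{Learners.} $\norm{u_k}_2+\norm{v_k}_2=o_\Pp(1)$ and $\norm{u_k}_4+\norm{v_k}_4=O_\Pp(1)$.
\item \emph{Product rate.} $\sqrt n\,\norm{u_k}_2\norm{v_k}_2=o_\Pp(1)$.
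\item \emph{Nondegeneracy.} $\inf_n\sigma>0$.
\end{enumerate}
\end{assumption}

Assumption~1 of~\cite{source} contains \eqref{eq:msc}, (iii), (iv), and the first half of~(ii).
It also bounds $Y$ and $\alpha$ in $L^q$ for some $q>4$, and bounds the learners in $L^q$ in probability.
Since $\norm g_q\le\norm Y_q$ by conditional Jensen, all our fourth-moment conditions follow.
Finally, it requires $\psi-\theta$ to be either one fixed element of $L^2$ or bounded in $L^{2+\delta}$ for some $\delta>0$, and either condition makes its square uniformly integrable.
The same check applies to the pipeline conditions \cite[Assumption~3]{source}, where $\cH$ is fixed and $g\in L^q$ is assumed.

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Let $A_k,B_k\in\R^n$ have entries $a_k(O_i)$ and $b_k(O_i)$ on $I_k$, and zeros elsewhere.
Let $\E_k$ denote expectation given the observations outside $I_k$.
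Under $\E_k$ the entries of $A_k$ are independent and centered, so each term of~\eqref{eq:norm} has expectation $|I_k|\norm{a_k}_2^2/n$.
Every vector $y$ satisfies $\tn y\le\sqrt{2/n}\,\sum_i|y_i|$. Hence
\[
\E_k\tn{A_k}\le\sqrt2\,\norm{a_k}_2,
\qquad
\E_k\tn{B_k}\le\sqrt{2n}\,\norm{b_k}_1 .
\]
Now take expectations in $1\wedge\tn x\le\sum_k(1\wedge\tn{A_k+B_k})$, using $\E_k[1\wedge U]\le1\wedge\E_kU$.
The last assertion follows by bounded convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Step 1: The fitted column is close to the oracle column.}
For $h\in\{u_k,v_k\}$, $f\in\{\alpha,Y-g\}$, and $T>0$,
\[
\norm{fh}_2\le T\norm h_2+\norm{f\ind\{|f|>T\}}_4\,\norm h_4 .
\]
Let $n\to\infty$ and then $T\to\infty$. By (i) and (ii), $\norm{fh}_2=o_\Pp(1)$. With~\eqref{eq:msc}, this gives
\begin{equation}
\norm{L_mh}_2+\norm{L_Yh}_2=o_\Pp(1),\qquad h\in\{u_k,v_k\}.
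\label{eq:linear}
\end{equation}
By \eqref{eq:centered} and~\eqref{eq:score}, Lemma~\ref{lem:key} applies to $\hat\psi-\psi$ with $a_k=L_mu_k+L_Yv_k$ and $b_k=-u_kv_k$.
By Cauchy--Schwarz and (iii), $\sqrt n\norm{b_k}_1=o_\Pp(1)$.
Thus $\tn{\hat\psi-\psi}=o_\Pp(1)$, and~\eqref{eq:both} gives
\begin{equation}
\sqrt n(\hat\theta-\E_n\psi)=o_\Pp(1),\qquad\hat\sigma-s(\psi)=o_\Pp(1).
\label{eq:transfer}
\end{equation}

\emph{Step 2: The oracle column.}
Put $\varphi:=\psi-\theta$ and $\tau(T):=\sup_nP[\varphi^2\ind\{|\varphi|>T\}]$.
By (i), $\sigma$ is bounded and $\tau(T)\to0$ as $T\to\infty$.
By (iv), $\sigma^{-2}\tau(\eta\sigma\sqrt n)\to0$ for every $\eta>0$.
This gives Lindeberg's condition, so $\sqrt n\,\E_n\varphi/\sigma\Rightarrow N(0,1)$ \cite[Proposition~2.27]{vdv}.
Splitting $\varphi^2$ at $|\varphi|=T$ gives
\[
\E\,|s(\psi)^2-\sigma^2|
\le\E\,|(\E_n-P)\varphi^2|+\E(\E_n\varphi)^2
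\le\frac{T^2}{\sqrt n}+2\tau(T)+\frac{\sigma^2}{n},
\]
which tends to zero for $T=n^{1/8}$.
Together with~\eqref{eq:transfer} and (iv), this proves~\eqref{eq:main}.
\end{proof}

\section{Efficiency and sensitivity bounds: proofs}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
The difference
\[
\psi^\star-\psi=m(O,g^\star-g)+(\alpha^\star-\alpha)(Y-g^\star)-\alpha(g^\star-g)
\]
tends to zero in $L^2(P)$.
Therefore $\sigma^2\to\Var\,\psi^\star$ and $\sqrt n(\E_n-P)(\psi^\star-\psi)=o_\Pp(1)$.
Substitute these facts and $\sqrt n(\theta^\star-\theta)\to0$ into~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
On $I_k$, the three coordinates of $\hat\zeta-\zeta$ are
\[
L_mu_k+L_Yv_k-u_kv_k,\qquad -2L_Yu_k+u_k^2,\qquad 2L_mv_k-v_k^2 .
\]
The linear terms are centered and satisfy~\eqref{eq:linear}, and the products have $L^1$ norm $o_\Pp(n^{-1/2})$.
Lemma~\ref{lem:key} gives $\tn{\hat\zeta_j-\zeta_j}=o_\Pp(1)$ for $j=1,2,3$.
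In particular $\sqrt n\,\E_n(\hat\zeta-\zeta)=o_\Pp(1)$.
Since $\zeta$ is fixed and square integrable, the central limit theorem and the delta method give the expansion and the limit law. Also $\hat w\overset p\to w$.
By~\eqref{eq:both},
\[
|s(\hat w^\top\hat\zeta)-s(w^\top\zeta)|
\le\sum_{j=1}^3\bigl\{|\hat w_j|\,\tn{\hat\zeta_j-\zeta_j}+|\hat w_j-w_j|\,s(\zeta_j)\bigr\}=o_\Pp(1),
\]
and $s(w^\top\zeta)^2\overset p\to\Var\,w^\top\zeta$ by the law of large numbers.
\end{proof}

\section{Aggregation across folds: conditions and proofs}
\label{app:star}

\subsection{Regularity conditions}

\begin{assumption}
\label{ass:star}
Condition~\eqref{eq:msc} holds, and a constant $B\ge\max(1,C_m)$, independent of $n$, bounds $|Y|$, $|g|$, $|\alpha|$, and $|m(O,g)|$ almost surely.
It also bounds $|f^k|$ and $|m(O,f^k)|$ almost surely for every component of every candidate in either menu.
\end{assumption}

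These are the boundedness and continuity hypotheses of \cite[Theorems~6 and~7]{source}, with the constants merged.
We use Bernstein's inequality in the following form \cite[Theorem~2.10]{blm}.
If $U_1,\dots,U_N$ are i.i.d.\ and centered, with $|U_i|\le b$ and $\E U_i^2\le\nu^2$, then for every $x>0$,
\begin{equation}
\Pp\Bigl\{\Bigl|\frac1N\sum_iU_i\Bigr|>\nu\sqrt{\frac{2x}{N}}+\frac{bx}{3N}\Bigr\}\le2e^{-x}.
\label{eq:bernstein}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:star}}
\begin{proof}
We treat the two nuisances in parallel.
Let $f_1,\dots,f_M$ be the menu, and let $(f_0,L)$ be $(g,L_m)$ for the outcome and $(\alpha,L_Y)$ for the representer.
For stacks $f,f'$ with components in $\cH$, both losses satisfy
\begin{gather}
\ell\bigl(f+t(f'-f)\bigr)=(1-t)\,\ell(f)+t\,\ell(f')-t(1-t)(f'-f)^2,
\label{eq:quad}\\
\bar P\{\ell(f)-\ell(f_0)\}=\norm{f-f_0}^2 .
\label{eq:excess}
\end{gather}
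The first identity is algebra, and the second follows from~\eqref{eq:centered} on expanding the square.

\emph{Step 1: One event for all pairs.}
For each difference $h=f_i-f_j$ with $0\le i,j\le M$, consider the stacks
\[
\xi\in\bigl\{h^2,\ \ Lh,\ \ (Lh)^2,\ \ \ell(f_i)-\ell(f_j)\bigr\},
\]
the last only when $i,j\ge1$.
Assumption~\ref{ass:star} gives $|h|\le2B$, $|Lh|\le4B^2$, and $\norm{Lh}\le2B\norm h$.
The loss difference is $h(f_i+f_j-2Y)$ or $h(f_i+f_j)-2m(O,h)$, so it is bounded by $8B^2$ and has norm at most $4B\norm h$.
In every case, therefore, $|\xi|\le\kappa^2$ and $\norm\xi\le\kappa\norm h$.

Apply~\eqref{eq:bernstein} to $\xi^k-P\xi^k$ on $I_k$, conditionally on the other folds, with $x=\log\{16K(M+1)^2/\delta\}$.
There are $K$ folds and at most $8(M+1)^2$ stacks $\xi$ for the two nuisances together, so all the bounds hold with probability at least $1-\delta$.
Average them with weights $|I_k|/n$. By Cauchy--Schwarz over $k$,
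\[
|(\E_n-\bar P)\xi|\le\norm\xi\sqrt{\frac{2Kx}{n}}+\frac{2K\kappa^2x}{3n},
\]
and hence
\begin{equation}
|(\E_n-\bar P)\xi|\le\epsilon\,(\norm h+\epsilon).
\label{eq:pairs}
\end{equation}
From here on we argue deterministically on this event.
Taking $\xi=h^2$ and solving the two quadratic inequalities gives
\begin{equation}
\norm h_{(n)}\le\norm h+\epsilon\le\norm h_{(n)}+3\epsilon .
\label{eq:lengths}
\end{equation}

\emph{Step 2: Three short segments.}
Let $\hat f=f_a+t(f_b-f_a)$ be the star estimator.
Let $f_j$ be a candidate closest to $f_0$, at distance $e$. Put
\[
d:=\norm{f_a-f_j}_{(n)},\qquad r:=t\norm{f_b-f_a}_{(n)},\qquad G:=\E_n\{\ell(f_j)-\ell(\hat f)\}.
\]
Recall that $\E_n\ell(f_a)\le\E_n\ell(f_j)$.
The midpoint of $f_a$ and $f_j$ competes with $\hat f$, so~\eqref{eq:quad} gives $G\ge d^2/4$.
The points $\hat f+\lambda(f_a-\hat f)$, $0<\lambda\le1$, also compete with $\hat f$, so~\eqref{eq:quad} gives
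$(1-\lambda)r^2\le\E_n\{\ell(f_a)-\ell(\hat f)\}\le G$.
Thus $d\le2\sqrt G$ and $r\le\sqrt G$.

By~\eqref{eq:quad} once more,
\[
\ell(\hat f)-\ell(f_j)=\{\ell(f_a)-\ell(f_j)\}+t\{\ell(f_b)-\ell(f_a)\}-t(1-t)(f_b-f_a)^2 .
\]
Apply \eqref{eq:pairs} and~\eqref{eq:lengths} to each of the three terms. With~\eqref{eq:excess}, this yields
\begin{align*}
\norm{\hat f-f_0}^2-e^2
&\le-G+\epsilon(d+3\epsilon)+2\epsilon(r+3\epsilon)\\
&\le-G+4\epsilon\sqrt G+9\epsilon^2
=13\epsilon^2-(\sqrt G-2\epsilon)^2 .
\end{align*}
This proves the oracle inequality.
Since the left side is at least $-e^2$, it also shows that $\sqrt G\le e+6\epsilon$.
Now write
\[
\hat f-f_0=(f_j-f_0)+(f_a-f_j)+t(f_b-f_a)=:\sum_{l=1}^3t_lh_l,
\qquad (t_1,t_2,t_3):=(1,1,t).
\]
By~\eqref{eq:lengths} and $d+r\le3\sqrt G$,
\begin{equation}
\sum_{l=1}^3t_l(\norm{h_l}+\epsilon)\le(e+\epsilon)+(d+3\epsilon)+(r+3\epsilon)\le4e+25\epsilon=:R .
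\label{eq:path}
\end{equation}

\emph{Step 3: The score.}
For each difference $h$ of Step~1, $\bar PLh=0$. Hence~\eqref{eq:pairs} gives
\[
|\E_nLh|\le\epsilon(\norm h+\epsilon),
\qquad
\E_n(Lh)^2\le\kappa^2\norm h^2+\epsilon(\norm h+\epsilon)\le\kappa^2(\norm h+\epsilon)^2 .
\]
Since $\kappa\le\sqrt n\,\epsilon$, it follows that $\tn{Lh}\le\sqrt{2n}\,\epsilon(\norm h+\epsilon)$.
Sum this bound, and the first bound in~\eqref{eq:lengths}, along the three segments. By~\eqref{eq:path},
\[
\tn{L(\hat f-f_0)}\le\sqrt{2n}\,\epsilon R,\qquad\norm{\hat f-f_0}_{(n)}\le R .
\]
Let $u:=\hat g-g$ and $v:=\hat\alpha-\alpha$, and let $R_g,R_\alpha$ be the two values of $R$.
As in the proof of Lemma~\ref{lem:key}, $\tn{uv}\le\sqrt{2n}\,\E_n|uv|\le\sqrt{2n}\,R_gR_\alpha$.
By~\eqref{eq:score} and $R_g,R_\alpha\ge25\epsilon$,
\[
\tn{\hat\psi-\psi}\le\sqrt{2n}\,(\epsilon R_g+\epsilon R_\alpha+R_gR_\alpha)\le2\sqrt n\,R_gR_\alpha ,
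\]
which is~\eqref{eq:star}.

For each fixed $\delta$ we have $\epsilon=O(\sqrt{\log M/n})$, so under~\eqref{eq:rate} the right side of~\eqref{eq:star} is $o_\Pp(1)$.
As $\delta$ is arbitrary, $\tn{\hat\psi-\psi}=o_\Pp(1)$, and~\eqref{eq:transfer} holds.
The oracle score is uniformly bounded, so Step~2 of the proof of Theorem~\ref{thm:main} gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\begin{proof}
Convex combinations of candidates satisfy Assumption~\ref{ass:star} with the same $B$.
As in~\cite{source}, we discretize the weights.
Apply Step~1 above to the combinations whose weights are multiples of $1/n$.
There are at most $(n+1)^M$ of them, and we use this number in place of $M$ in $\epsilon$.
Then $M/n\le\epsilon^2$, and $\epsilon^2=O(M\log n/n)$ for fixed $\delta$.

Every weight vector lies within $\ell_1$ distance $\rho:=\min(2,M/n)$ of this grid.
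Moving to the grid changes $h$ and each $\xi$ by at most $C\rho$ in supremum norm, where $C$ depends only on $B$.
Since $\rho\le\epsilon^2$ and $\rho\le\sqrt2\,\epsilon$, inequality~\eqref{eq:pairs} extends to all convex combinations once $\epsilon$ is multiplied by a constant depending only on $B$.

The deterministic argument that follows~\eqref{eq:pairs} does not require a finite menu.
Apply it with the convex hull as the menu.
The empirical minimizer over the hull is a star estimator for that menu, with $t=0$, and the conclusion follows.
\end{proof}

\end{document}
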